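# On the Optimal Sampling Cost of Loss-based Active Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss-based algorithm sees an estimate of the loss of each of $n$ data points and pays for the label and gradient of only $m$ of them. For convex losses, we determine up to an absolute constant the best dimension-free excess loss that any such algorithm can guarantee. The result holds for every distribution of per-point smoothness or Lipschitz constants, every level of irreducible loss, and every level of upward bias in the estimates.

The optimum is attained by a variant of the Adaptive-Weight Sampling algorithm of Haimovich et al. (2024), which samples with a probability affine in the loss and applies Polyak's cap after importance weighting. For smooth losses, exact loss values recover the rate of importance sampling with known smoothness constants. For Lipschitz constants with tail index $p\in(1,2)$ and positive irreducible loss, the optimal rate is $m^{-p/(p+2)}$, strictly between the rates of uniform and gradient-norm sampling. We also show that the bound of Haimovich et al. for constant-weight sampling is tight, which answers a question they left open.

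## 1 Introduction

Selecting training points by their loss is a common way to save labels (Yoo and Kweon, 2019) or gradient computations (Jiang et al., 2019). The theory of importance sampling recommends selecting by gradient norm instead, but that norm is usually unavailable until the cost has been paid. The loss is an imperfect substitute. A point can have a large loss that no model can reduce, or a small loss and a large gradient.

Haimovich et al. (2024) proved convergence guarantees for stochastic gradient descent (SGD) with loss-based sampling. They treated constant step sizes and introduced Adaptive-Weight Sampling (AWS), whose expected step is the stochastic Polyak step. They left four questions open:

1. Is their general constant-weight bound tight?
2. What are the tight rates for loss and sampling cost, and how do they compare with sampling at a constant probability?
3. What can other adaptive step sizes achieve?
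4. How do bias and noise in the loss estimator affect convergence?

We address these questions for convex losses in the dimension-free setting. Our main lower bound applies to every algorithm that screens points by an estimated loss, whatever sampling rule and update it uses.

### 1.1 Summary of our Contributions

- We show that the constant-weight bound of Haimovich et al. is tight under its assumptions, for every sampling function. With bounded gradients and zero minimum loss we find the exact, better rate. For their main example these rates are $n^{-1/4}$ and $n^{-1/3}$ (Theorem 1).

- Our main result characterizes the minimax excess loss of loss-based algorithms. If an explicit inequality holds, a variant of AWS has excess loss at most $\epsilon$ (Theorem 2). If it fails, every algorithm has excess loss $\Omega(\epsilon)$ (Theorem 3).

- We evaluate this characterization for arbitrary distributions of smoothness and Lipschitz constants (Corollaries 4 and 5). When the constants are equal, loss-based sampling saves only a constant factor in the worst case. When they vary, it has the effect of replacing an explicit top fraction of them by their mean.

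- These rates include the exact cost of overestimating the loss. Underestimation is harmless below the order of the target accuracy and can remove the entire benefit above it (Proposition 6).

### 1.2 Related Work

The closest work is Haimovich et al. (2024), which builds on Raj and Bach (2022) and on the equivalent loss of Liu and Li (2023). These papers give upper bounds for particular sampling rules. Liu and Li also keep the query rate in the gradient's second moment, as we do in Theorem 1(b). Beygelzimer et al. (2009) give label lower bounds for a different, VC-type model of active learning.

With known per-point constants, importance sampling replaces the maximum smoothness constant, or the root mean square Lipschitz constant, by the mean (Zhao and Zhang, 2015; Needell et al., 2016). Mohri et al. (2026) add per-point costs. Sampling by loss has been analyzed for empirical risk minimization (Mineiro and Karampatziakis, 2013) and for consistent linear systems (Gower et al., 2021; Steinerberger, 2021). Katharopoulos and Fleuret (2018) observed that the loss can be a poor proxy for the gradient norm, and Mindermann et al. (2022) that it favors unlearnable points. Our lower bound quantifies these observations. We know of no earlier minimax characterization in which loss values are free and gradients are charged.

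For sampling at a constant probability, our formulas recover the rates of Srebro et al. (2010) for smooth losses and the heavy-tail exponent $(p-1)/p$ (Nemirovski and Yudin, 1983; Vural et al., 2022).

Several ingredients are borrowed. The capped Polyak step and its one-step analysis come from Asi and Duchi (2019) and Loizou et al. (2021); see also Schaipp et al. (2026). Karampatziakis and Langford (2011) proposed updates that do not overshoot under large importance weights. Needell et al. (2016) mix importance sampling with uniform sampling. Hiding directions in high dimension is standard in oracle lower bounds (Woodworth and Srebro, 2016). The new element in our lower bound is a distribution of decoy points that makes the one-step analysis tight against all algorithms.

## 2 Problem Statement

The points $(x_1,y_1),\ldots,(x_n,y_n)$ are independent and identically distributed. Each loss $\ell(x,y,\cdot):\mathbb R^d\to[0,\infty)$ is convex and differentiable. Write
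$$
\ell(x,\theta)=\mathbb E[\ell(x,y,\theta)\mid x],\qquad \ell(\theta)=\mathbb E[\ell(x,\theta)].
$$
Unless stated otherwise, $\Theta_0$ is the Euclidean ball of radius $S$ about the origin. We assume that $\ell(\cdot)$ is finite on $\Theta_0$ and has a minimizer $\theta^*$ there.

At step $t$, a *loss-based algorithm* chooses $\theta_t\in\Theta_0$, observes an estimate $\hat\ell(x_t,\theta_t)\ge0$, and decides whether to sample the point. Sampling reveals the whole function $\ell(x_t,y_t,\cdot)$. Nothing else is revealed about an unsampled point. After $n$ steps the algorithm returns some $\hat\theta\in\Theta_0$. It may use arbitrary memory, computation and randomization. Data subset selection, where exact losses are available, is the case in which $y$ is included in $x$ and $\hat\ell=\ell$.

Our upper bounds use only projected SGD,
$$
\theta_1=0,\qquad \theta_{t+1}=\mathcal P_{\Theta_0}\big(\theta_t-z_t\nabla_\theta\ell(x_t,y_t,\theta_t)\big),\qquad \bar\theta_n=\frac1n\sum_{t=1}^n\theta_t, \tag{1}
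$$
with $z_t=0$ for unsampled points.

**Additional Assumptions and Notation.** A *gradient profile* is a measurable family $(\Gamma_u)_{u\in(0,1)}$ of concave nondecreasing functions $\Gamma_u:[0,\infty)\to[0,\infty)$. Given a profile, $\Lambda\in[0,\infty)$ and $B\in[0,\infty]$, we consider instances that satisfy the following for all $\theta\in\Theta_0$.

- **(A1)** The irreducible loss satisfies $\ell(\theta^*)\le\Lambda$.
- **(A2)** There is a *type* $u(x)$, uniformly distributed on $(0,1)$, such that $\mathbb E[\|\nabla_\theta\ell(x,y,\theta)\|^2\mid x]\le\Gamma_{u(x)}(\ell(x,\theta))$.
- **(A3)** The estimator satisfies $\hat\ell(x,\theta)\ge\ell(x,\theta)$ and $\mathbb E[\hat\ell(x,\theta)-\ell(x,\theta)]\le B$.

Types are not observed. If losses of type $u$ are $L(u)$-smooth, then (A2) holds with $\Gamma_u(h)=2L(u)h$. If they are $G(u)$-Lipschitz, it holds with $\Gamma_u(h)=G(u)^2$.

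For $1\le m\le n$, an algorithm has *cost* $m$ if it samples at most $m$ points in expectation on every instance. The minimax excess loss is
$$
\mathcal E=\sup_d\ \inf_{\text{algorithms of cost }m}\ \sup_{\text{instances}}\ \big(\mathbb E[\ell(\hat\theta)]-\ell(\theta^*)\big).
$$
We write $\asymp$ for equality up to absolute constant factors.

## 3 Convergence Rate Guarantees and Lower Bounds

We first treat constant-weight sampling and then turn to arbitrary loss-based algorithms. Proofs are in the Appendix.

### 3.1 Constant-Weight Sampling

Here a point is sampled with probability $\pi(\ell(x_t,\theta_t))$, and $z_t=\gamma$ on sampled points. Let $\Pi(h)=\int_0^h\pi$ and $\tilde\ell(\theta)=\mathbb E[\Pi(\ell(x,\theta))]$. Theorem 3.3 of Haimovich et al. assumes that $\tilde\ell$ is $L$-smooth, that the convex set $\Theta_0$ lies within distance $S$ of $\theta_1$, and that
$$
\mathbb E[\pi(\ell(x,\theta))\|\nabla_\theta\ell(x,y,\theta)\|^2]-\|\nabla\tilde\ell(\theta)\|^2\le\sigma_\pi^2.
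$$
For a suitable $\gamma$, it gives
$$
\mathbb E[\ell(\bar\theta_n)]\le\inf_\theta\Pi^{-1}(\tilde\ell(\theta))+\Pi^{-1}\Big(\frac{\sqrt2S\sigma_\pi}{\sqrt n}\Big)+\Pi^{-1}\Big(\frac{LS^2}n\Big). \tag{2}
$$

**Theorem 1.** *Let $\pi:[0,\infty)\to[0,1]$ be continuous, nondecreasing, and positive on $(0,\infty)$.*

*(a) Fix $L,S,\sigma_\pi>0$. For every sufficiently large $n$, there is an instance satisfying the assumptions of (2) on $\Theta_0=[0,S]$, with $\min\tilde\ell=0$, on which every choice of step sizes gives*
$$
\mathbb E[\ell(\bar\theta_n)]\ge\frac1{24}\Pi^{-1}\Big(\frac{S\sigma_\pi}{\sqrt n}\Big).
$$

*(b) Let $\epsilon_n$ solve $n\epsilon_n^2\pi(\epsilon_n)=G^2S^2$. If all losses are $G$-Lipschitz and $\ell(\theta^*)=0$, then $\gamma=2\epsilon_n/G^2$ gives $\mathbb E[\ell(\bar\theta_n)]\le\frac54\epsilon_n$. If $\epsilon_n\le GS$, there is such an instance on which every choice of step sizes gives $\mathbb E[\ell(\bar\theta_n)]\ge\frac18\epsilon_n$.*

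Constant losses attain the first term of (2), and the second term dominates the third for large $n$. Since $\Pi^{-1}$ is concave, part (a) shows that (2) is tight up to a constant factor. For $\pi(h)=1-e^{-h}$, the rate $n^{-1/4}$ therefore cannot be improved under the original assumptions. Under those of part (b) it improves to exactly $n^{-1/3}$.

### 3.2 Adaptive-Weight Sampling

Fix a target accuracy $\epsilon>0$ and set
$$
\lambda=\Lambda+\epsilon,\qquad \mu=\lambda+B,\qquad \rho=\frac{2S^2}{n\epsilon},\qquad \pi(h)=\min\Big\{1,\ \frac m{2n}\Big(1+\frac h\mu\Big)\Big\}.
$$
Sample point $t$ with probability $\pi_t=\pi(\hat\ell(x_t,\theta_t))$. On a sampled point with gradient norm $g_t>0$, use
$$
z_t=\min\Big\{\frac\rho{\pi_t},\ \frac{\ell(x_t,y_t,\theta_t)}{g_t^2},\ \frac{2S}{g_t}\Big\}. \tag{3}
$$

AWS first caps the step at Polyak's value and then divides by the sampling probability. Its guarantee therefore needs a lower bound on that probability in terms of the gradient. Rule (3) divides first and caps afterwards, so it needs no such condition.

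The performance of (3) is governed by
$$
e_u(h)=\min\Big\{h,\ 2S\sqrt{\Gamma_u(h)},\ \frac{\rho\,\Gamma_u(h)}{\pi(h)}\Big\},\qquad \Psi(\epsilon)=\sup\mathbb E[e_u(h)]. \tag{4}
$$
The supremum is over random pairs $(u,h)$ with $u$ uniform on $(0,1)$, $h\ge0$ and $\mathbb E[h]\le\lambda$. The first two terms of $e_u$ bound the cost of ignoring a point. The third bounds the variance cost of using it.

**Theorem 2.** *If $\Psi(\epsilon)\le\epsilon/4$, then algorithm (1) with rule (3) has cost $m$ and satisfies*
$$
\mathbb E[\ell(\bar\theta_n)]\le\mathbb E\Big[\frac1n\sum_{t=1}^n\ell(\theta_t)\Big]\le\ell(\theta^*)+\epsilon.
$$
*This remains true if (A3) is weakened to*
$$
\mathbb E[(\hat\ell(x,\theta)-\ell(x,\theta))_+]\le B,\qquad \mathbb E[(\ell(x,\theta)-\hat\ell(x,\theta))_+]\le\epsilon/8 .
$$

### 3.3 Arbitrary Loss-based Algorithms

The condition of Theorem 2 is also necessary.

**Theorem 3.** *There is an absolute constant $c>0$ such that $\Psi(\epsilon)>\epsilon/4$ implies $\mathcal E\ge c\epsilon$. Consequently, for every gradient profile and all $n,m,S,\Lambda,B$,*
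$$
\mathcal E\asymp\inf\{\epsilon>0:\Psi(\epsilon)\le\epsilon/4\}.
$$
*For the profiles $2L(u)h$ and $G(u)^2$, the lower bound uses only $L(u)$-smooth and $G(u)$-Lipschitz losses, respectively.*

The proof divides the points into cells, each with its own hidden descent direction. It then adds decoys, which have the same loss estimates but cannot be improved. Their density is chosen so that no range of estimates is much more rewarding to sample than Theorem 2 allows.

An algorithm that ignores the estimates faces the same problem for every $B$, and for $B=\infty$ our sampling probability is constant. Thus $B=\infty$ gives the optimal rate for sampling at a constant probability.

**Smooth and Lipschitz Losses.** Let $L$ and $G$ be nonnegative, nonincreasing, integrable functions on $(0,1)$ with positive integrals. Any nonzero distribution of constants with finite mean can be written this way. For such a function $f$ and real $b\ge1$, let $f^{[b]}$ be obtained by replacing the values of $f$ on $(0,1/b)$ by their mean. Define
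$$
L_b=\|L^{[b]}\|_\infty=b\int_0^{1/b}L,\qquad 
G_b^2=\|G^{[b]}\|_2^2=b\Big(\int_0^{1/b}G\Big)^2+\int_{1/b}^1G^2 .
$$
As $b$ grows from $1$ to $\infty$, $L_b$ increases from the mean to the maximum, and $G_b$ increases from the mean to the root mean square.

**Corollary 4.** *For $L(u)$-smooth losses, $\mathcal E\asymp\epsilon$, where $\epsilon$ is the unique positive solution of*
$$
\epsilon^2=S^2(\Lambda+\epsilon)\Big(\frac{L_b}m+\frac{L_n}n\Big),\qquad b=\min\Big\{m,\ 1+\frac B{\Lambda+\epsilon}\Big\}. \tag{5}
$$

**Corollary 5.** *For $G(u)$-Lipschitz losses, $\mathcal E\asymp\epsilon$, where $\epsilon$ is the unique positive solution of*
$$
\epsilon^2=S^2\Big(\frac{G_b^2}m+\frac{G_n^2}n\Big),\qquad b=\min\Big\{m,\ 1+\frac{\Lambda+B}\epsilon\Big\}. \tag{6}
$$

If $L(u)\equiv L$, Corollary 4 gives $\mathcal E\asymp LS^2/m+\sqrt{\Lambda LS^2/m}$ for all $n$ and $B$. Theorem 3.6 of Haimovich et al. gives the rate $O(LS^2/n)$ for AWS when the irreducible loss is zero. Hence no loss-based algorithm can guarantee that rate for all $L$-smooth losses with $o(n)$ sampled points.

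If the constants vary, exact estimates and a sufficiently long stream give
$$
\mathcal E\asymp \frac{L_1S^2}m+\sqrt{\frac{\Lambda L_1S^2}m}.
$$
Only the mean smoothness $L_1$ appears, although the algorithm knows no individual constant.

Lipschitz losses behave differently. Exact estimates give the mean $G_1$ when $\Lambda=O(\epsilon)$. For larger $\Lambda$, each useful point can be hidden among about $\Lambda/\epsilon$ decoys, and only the top $\epsilon/\Lambda$ fraction of the constants is averaged.

**Underestimation and Noise.** Let $\mathcal E_0$ be the value of $\mathcal E$ for $\Lambda=0$ and $B=\infty$. The next result shows that the tolerance $\epsilon/8$ in Theorem 2 has the right order in general.

**Proposition 6.** *Let $\Lambda=0$, and replace (A3) by $0\le\hat\ell(x,\theta)\le\ell(x,\theta)$ and $\mathbb E[\ell(x,\theta)-\hat\ell(x,\theta)]\le\delta$. Then the minimax excess loss is at least $\frac c2\min\{\delta,\mathcal E_0\}$.*

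Unbiased noise is less harmful. Suppose that sampling reveals $\ell(x_t,\theta_t)$, as it does with deterministic labels. Suppose also that the estimate is conditionally unbiased and stays in the range where $\pi$ is affine. The point is then sampled with probability exactly $\pi(\ell(x_t,\theta_t))$. Using this value in (3) gives iterates with the same law as under exact estimates, whatever the noise variance.

## 4 Explicit Rates

Take $L(u)=u^{-1/p}$ with $p>1$, or $G(u)=u^{-1/p}$ with $1<p<2$. Then $L_b$ has order $b^{1/p}$ and $G_b^2$ has order $b^{2/p-1}$. Solving (5) and (6) gives Table 1.

**Table 1.** Order of the minimax excess loss as $m\to\infty$, for a sufficiently long stream and fixed $p,S,\Lambda,B$.

| Losses | Constant probability | Biased estimates, $0<B<\infty$ | Exact estimates |
|---|---|---|---|
| Smooth, $\Lambda=0$ | $m^{-(p-1)/p}$ | $m^{-p/(p+1)}$ | $m^{-1}$ |
| Smooth, $\Lambda>0$ | $m^{-(p-1)/(2p)}$ | $m^{-1/2}$ | $m^{-1/2}$ |
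| Lipschitz, $\Lambda=0$ | $m^{-(p-1)/p}$ | $m^{-p/(p+2)}$ | $m^{-1/2}$ |
| Lipschitz, $\Lambda>0$ | $m^{-(p-1)/p}$ | $m^{-p/(p+2)}$ | $m^{-p/(p+2)}$ |

Sampling in proportion to the gradient norm achieves $m^{-1/2}$ in both Lipschitz rows, so the last row separates three kinds of information. For example, when $p=4/3$, accuracy $\epsilon$ takes order $\epsilon^{-4}$ sampled points with no information, $\epsilon^{-5/2}$ with exact losses, and $\epsilon^{-2}$ with gradient norms.

## 5 Conclusion

We have determined the dimension-free worst-case value of screening convex losses by an estimate of their size. The benefit comes from variation in smoothness or Lipschitz constants, and it is limited by irreducible loss and estimator bias. An affine sampling probability with a capped importance-weighted step is optimal for every gradient profile. It remains open to attain these rates without knowing $\Lambda+B$ and the target accuracy, and to find their counterparts under strong convexity.

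## References

H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM J. Optim.*, 2019.

A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. *ICML*, 2009.

R. M. Gower, D. Molitor, J. Moorman, and D. Needell. On adaptive sketch-and-project for solving linear systems. *SIAM J. Matrix Anal. Appl.*, 2021.

D. Haimovich, D. Karamshuk, F. Linder, N. Tax, and M. Vojnović. On the convergence of loss and uncertainty-based active learning algorithms. *NeurIPS*, 2024. arXiv:2312.13927.

A. H. Jiang et al. Accelerating deep learning by focusing on the biggest losers. arXiv:1910.00762, 2019.

N. Karampatziakis and J. Langford. Online importance weight aware updates. *UAI*, 2011.

A. Katharopoulos and F. Fleuret. Not all samples are created equal: Deep learning with importance sampling. *ICML*, 2018.

S. Liu and X. Li. Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719, 2023 (revised version).

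N. Loizou, S. Vaswani, I. Laradji, and S. Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. *AISTATS*, 2021.

S. Mindermann et al. Prioritized training on points that are learnable, worth learning, and not yet learnt. *ICML*, 2022.

P. Mineiro and N. Karampatziakis. Loss-proportional subsampling for subsequent ERM. *ICML*, 2013.

C. Mohri, A. Globerson, H. Kaplan, T. Koren, and Y. Mansour. Cost-aware learning. arXiv:2604.28020, 2026.

D. Needell, N. Srebro, and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Math. Program.*, 2016.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

A. Raj and F. Bach. Convergence of uncertainty sampling for active learning. *ICML*, 2022.

F. Schaipp, R. M. Gower, and A. Taylor. Step-size stability in stochastic optimization: A theoretical perspective. arXiv:2602.09842, 2026.

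N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

S. Steinerberger. A weighted randomized Kaczmarz method for solving linear systems. *Math. Comp.*, 2021.

N. M. Vural, L. Yu, K. Balasubramanian, S. Volgushev, and M. A. Erdogdu. Mirror descent strikes again: Optimal stochastic convex optimization under infinite noise variance. *COLT*, 2022.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

D. Yoo and I. S. Kweon. Learning loss for active learning. *CVPR*, 2019.

P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. *ICML*, 2015.

## A Appendix: Proofs, Discussion, and Additional Results

### A.1 Limitations & Discussion

The dimension in Theorem 3 grows with $n$, so better rates may hold in a fixed dimension or under a margin assumption. The theorem concerns algorithms that see an unsampled point only through its estimated loss. It does not apply to an algorithm that computes gradient bounds from the features, or that estimates gradient norms by finite differences in fresh directions. We have not optimized the constants or run experiments.

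Several proofs use the smooth hinge function
$$
\phi(s)=1-s\quad(s\le0),\qquad \phi(s)=(1-s/2)_+^2\quad(s\ge0).
$$
It is convex, nonincreasing, $1$-Lipschitz and $\frac12$-smooth. It also satisfies
$$
\phi'(s)^2=\min\{1,\phi(s)\},\qquad 1-\phi(s)\le\min\{1,|s|\},\qquad 1-\phi(s)\ge\min\{1,s/2\}\ \text{ for }s\ge0. \tag{7}
$$

### A.2 Proof of Theorem 1

**Part (a).** Put $\delta=S\sigma_\pi/(3\sqrt n)$ and $\epsilon=\Pi^{-1}(\delta)/2$. Then $\epsilon\pi(\epsilon)\le\Pi(2\epsilon)=\delta$. Let $q=\min\{1,1/(2n\pi(\epsilon))\}$. Take $x$ uniform on $[0,1]$ and, independently, $y=1/q$ with probability $q$ and $y=0$ otherwise. Define
$$
\ell(x,y,\theta)=xyf(\theta),\qquad f(\theta)=\epsilon(1-\theta/S)^2.
$$

We have $\tilde\ell=H\circ f$, where $H(v)=\int_0^1\Pi(xv)\,dx$. For $v>0$,
$$
H'(v)=v^{-2}\int_0^vs\pi(s)\,ds\le\frac{\pi(v)}2,\qquad H''(v)=\frac{\pi(v)-2H'(v)}v\in\Big[0,\frac{\pi(v)}v\Big].
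$$
On $[0,S)$ this gives $0\le\tilde\ell''\le\pi(\epsilon)(f'^2/f+f''/2)\le5\delta/S^2$. Moreover, on $[0,S]$,
$$
\mathbb E[\pi(\ell(x,\theta))\,|\nabla_\theta\ell(x,y,\theta)|^2]\le\frac{4\epsilon^2\pi(\epsilon)}{qS^2}\le\frac4{S^2}\max\{\epsilon\delta,\,2n\delta^2\}.
$$
For large $n$ these two bounds are at most $L$ and $\sigma_\pi^2$, respectively. Also $\tilde\ell(S)=0$.

The iterate moves only when a point with $y\ne0$ is sampled. The probability that this ever happens is at most $nq\pi(\epsilon)\le1/2$. Since $\ell(0)=\epsilon/2$, concavity of $\Pi^{-1}$ gives
$$
\mathbb E[\ell(\bar\theta_n)]\ge\epsilon/4=\Pi^{-1}(\delta)/8\ge\Pi^{-1}(3\delta)/24 .
$$

**Part (b).** Write $h=\ell(x_t,\theta_t)$ and condition on $\theta_t$. By convexity, the expected change in $\|\theta_t-\theta^*\|^2$ is at most
$$
\mathbb E[\pi(h)(-2\gamma h+\gamma^2G^2)]=-2\gamma\,\mathbb E[\pi(h)(h-\epsilon_n)]\le-2\gamma\pi(\epsilon_n)(\ell(\theta_t)-\epsilon_n).
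$$
The last step uses $(\pi(h)-\pi(\epsilon_n))(h-\epsilon_n)\ge0$. Summing over $t$ and applying Jensen's inequality gives
$$
\mathbb E[\ell(\bar\theta_n)]\le\epsilon_n+\frac{S^2}{2\gamma n\pi(\epsilon_n)}=\frac54\epsilon_n.
$$

For the lower bound, let $\epsilon=\epsilon_n/4$ and $d=\lfloor4G^2S^2/\epsilon_n^2\rfloor\ge2n\pi(\epsilon_n)$. Let $x$ be uniform on the standard basis of $\mathbb R^d$, with loss $\epsilon\,\phi(Gx^\top\theta/\epsilon)$. The vector with all coordinates $2\epsilon/G$ lies in $\Theta_0$ and has zero loss. A coordinate of the iterate stays zero until its point is sampled, which happens with probability at most $n\pi(\epsilon)/d\le1/2$. Hence $\mathbb E[\ell(\bar\theta_n)]\ge\epsilon/2$. ∎

### A.3 Proof of Theorem 2

Fix $t$ and write
$$
r=\ell(x_t,y_t,\theta_t)-\ell(x_t,y_t,\theta^*),\qquad \bar r=\min\{\ell(x_t,y_t,\theta_t),\,2Sg_t\}.
$$
Nonnegativity and convexity give $r\le\bar r$. The step (3) equals $s\rho/\pi_t$ with $s=\min\{1,\pi_t\bar r/(\rho g_t^2)\}$, where we take $s=1$ if $g_t=0$. Averaged over the sampling decision, the change in $\|\theta_t-\theta^*\|^2$ is at most
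$$
-2\rho sr+\frac{\rho^2s^2g_t^2}{\pi_t}\le-2\rho r+2\rho\Big[(1-s)\bar r+\frac{\rho s^2g_t^2}{2\pi_t}\Big].
$$
Our $s$ minimizes the bracket over $[0,1]$. Comparing with $s=0$ and $s=1$ bounds the bracket by $\min\{\bar r,\rho g_t^2/(2\pi_t)\}$.

Let $h=\ell(x_t,\theta_t)$, $\hat h=\hat\ell(x_t,\theta_t)$ and $u=u(x_t)$. By (A2), the average of the bracket over $y_t$ is at most
$$
\min\Big\{h,\ 2S\sqrt{\Gamma_u(h)},\ \frac{\rho\,\Gamma_u(h)}{2\pi(\hat h)}\Big\}\le e_u(h)+2(h-\hat h)_+ .
$$
Indeed, if $\hat h\ge h/2$ then $2\pi(\hat h)\ge\pi(h)$, and otherwise $h\le2(h-\hat h)$.

Put $X_t=\ell(\theta_t)-\ell(\theta^*)$ and $M=1+X_t/\epsilon$, so that $\mathbb E[h/M\mid\theta_t]\le\lambda$. Concavity of $\Gamma_u$ and monotonicity of $\pi$ make $e_u(h)/h$ nonincreasing in $h$. Therefore
$$
\mathbb E[e_u(h)\mid\theta_t]\le M\,\mathbb E[e_u(h/M)\mid\theta_t]\le M\Psi(\epsilon)\le\frac{\epsilon+X_t}4.
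$$
The underestimation term contributes at most $\epsilon/4$, and $\mathbb E[r\mid\theta_t]=X_t$. Thus
$$
\mathbb E[\|\theta_{t+1}-\theta^*\|^2\mid\theta_t]\le\|\theta_t-\theta^*\|^2-2\rho\Big(\frac34X_t-\frac\epsilon2\Big).
$$
Summing over $t$ yields
$$
\frac34\,\mathbb E\Big[\frac1n\sum_{t=1}^nX_t\Big]\le\frac\epsilon2+\frac{S^2}{2\rho n}=\frac34\epsilon,
$$
which with Jensen's inequality proves the loss bound.

For $B<\infty$, the expected number of sampled points is then at most $\frac m2\big(1+(\Lambda+\epsilon+B)/\mu\big)=m$. For $B=\infty$ it is $m/2$. ∎

### A.4 Proof of Theorem 3

Set $\tau=10^{-6}$, $\kappa=(32\tau)^2$ and $w=\epsilon/16$.

**Step 1: Cells.** Choose a law $P$ of $\omega=(u,h)$ that is admissible in (4) and has $\int e\,dP>\epsilon/4$, where $e=e_u(h)$. With $g=\sqrt{\Gamma_u(h)}$ and $N=n\pi(h)$,
$$
e=\min\Big\{h,\ 2Sg,\ \frac{2S^2g^2}{\epsilon N}\Big\}. \tag{8}
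$$

The set where $e\le\epsilon h/(8\lambda)$ contributes at most $\epsilon/8$ to $\int e\,dP$. On its complement, $h$ and $g$ are positive, and either the part with $N=n$ or the part with $N<n$ contributes more than $w$. The law $P$ has no atoms, so that part has a subset $A$ on which $g$ and $g/h$ are bounded and
$$
\int_Ae\,dP=w,\qquad e>\frac{\epsilon h}{8\lambda}\ \text{ on }A. \tag{9}
$$
We distinguish three cases:

- (i) $N=n$ on $A$.
- (ii) $N=\frac m2(1+h/\mu)<n$ on $A$, and $\Lambda+B<\epsilon$.
- (iii) $N=\frac m2(1+h/\mu)<n$ on $A$, and $\Lambda+B\ge\epsilon$.

Let $a=e/g$ on $A$. By (8), $a\le2S$ and $Na^2\le2S^2e/\epsilon$, so $\int_ANa^2\,dP\le S^2/8$. Partition $A$ into cells $A_1,\ldots,A_J$ in nonincreasing order of $a$, with $\int_{A_j}N\,dP=\kappa$ for $j<J$ and $0<\int_{A_J}N\,dP\le\kappa$. Put
$$
a_j=\sup_{A_j}a,\qquad w_j=\int_{A_j}e\,dP.
$$
The ordering gives $\kappa a_{j+1}^2\le\int_{A_j}Na^2\,dP$, and hence
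$$
\kappa\sum_ja_j^2\le4\kappa S^2+S^2/8\le S^2. \tag{10}
$$

In case (iii), define the decoy density $r$ to equal $r_j=mw_j/(2\kappa w)$ on $A_j$ and zero off $A$. Then
$$
\int r\Big(1+\frac h\mu\Big)dP=\sum_j\frac{w_j}{\kappa w}\int_{A_j}N\,dP\le1. \tag{11}
$$
In cases (i) and (ii), let $r=0$.

**Step 2: The instance.** Work in $\mathbb R^{Jk}$, split into $J$ blocks of size $k$, where $k$ will be large. Choose $v_j$ independently and uniformly among the standard basis vectors of block $j$. These vectors stay fixed throughout the run.

To generate a point, draw $U$ uniformly from $[1/2,1]$ and toss a fair coin.

- On heads, draw a mark $\omega\sim P$. If $\omega\in A_j$, the point is *informative*, and both its loss and its estimate equal
$$
U\tau^2h\,\phi\Big(\frac{g\,v_j^\top\theta}{\tau h}\Big). \tag{12}
$$
- On tails, draw a mark $\omega$ from the subprobability measure $r\,dP$. The point is a *decoy*. Its estimate is the constant $U\tau^2h$, and its loss is $\Lambda/(\Lambda+B)$ times that constant.

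With the remaining probability in either branch, the point is *null*, with zero loss and zero estimate. Labels are deterministic. The type is the first coordinate of $\omega$ on heads and an independent uniform variable on tails, so it is uniform overall.

We check (A2) first. By (7), an informative loss with current value $l$ has squared gradient norm
$$
U^2\tau^2\min\{1,\phi\}\,\Gamma_u(h)\le\min\{1,l/h\}\,\Gamma_u(h)\le\Gamma_u(l).
$$
The last inequality holds because $\Gamma_u$ is concave, nonnegative and nondecreasing. All other gradients vanish. The loss (12) is also $g$-Lipschitz and $g^2/(2h)$-smooth, which gives the last sentence of the theorem.

Decoys occur only in case (iii), where $\mu\le2(\Lambda+B)$. By (11), they contribute at most $\tau^2\Lambda$ to the expected loss and at most $\tau^2B$ to the bias. This proves (A3).

For (A1), let $\theta^\circ=\sqrt\kappa\sum_ja_jv_j$, which lies in $\Theta_0$ by (10). At $\theta^\circ$ the argument of $\phi$ in (12) is at least $32e/h$. If $\Lambda\le\epsilon$, this is at least $2$ by (9), and all informative losses vanish. If $\Lambda>\epsilon$, they contribute at most $\tau^2\lambda\le2\tau^2\Lambda$. In both cases $\ell(\theta^\circ)\le\Lambda$.

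Finally, (7) and $e\le h$ show that moving from $0$ to $\theta^\circ$ lowers (12) by at least $U\tau^2e$. Therefore
$$
\ell(0)-\ell(\theta^*)\ge\tfrac38\tau^2w. \tag{13}
$$

**Step 3: An ideal experiment.** Fix an algorithm of cost $m$. We may assume that sampling reveals the kind of the point, its mark, and $v_j$ if it is informative. Together with the estimate, this determines the loss function. The only exception is an informative point with estimate zero, for which $U$ is independent of everything observed and can be simulated.

Call cell $j$ *discovered* once an informative point with mark in $A_j$ has been sampled. The *ideal experiment* differs from the real one in one respect: an informative point in an undiscovered cell has estimate $U\tau^2h$. Extend the algorithm arbitrarily to observations that are impossible in the real experiment.

In the ideal experiment, the vectors $v_j$ of undiscovered cells remain uniform given the observations. For any $\theta\in\Theta_0$ chosen by the algorithm, they therefore satisfy
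$$
\mathbb E\big[\,|v_j^\top\theta|\ \big|\ \text{observations},\theta\big]\le S/\sqrt k. \tag{14}
$$

For $s\ge0$, the total variation distance between the laws of $U$ and $sU$ is at most $2|s-1|$. Couple the two experiments step by step, using the same vectors $v_j$. The probability that they ever differ is at most the sum of the expected one-step distances under the ideal law. Since $\phi$ is $1$-Lipschitz, (14) bounds this sum by
$$
\eta_k=\frac{2nS}{\tau\sqrt k}\sup_A\frac gh .
$$
This tends to zero as $k\to\infty$, uniformly over algorithms. For large $k$, the ideal experiment thus samples at most $m+n\eta_k\le2m$ points in expectation.

**Step 4: Little weight is discovered.** Let $W$ be the sum of $w_j$ over discovered cells. We claim that, in the ideal experiment,
$$
\mathbb E[W]\le128\kappa w. \tag{15}
$$

In case (i), a point of cell $j$ appears in the stream with probability at most $nP(A_j)\le\kappa$. So $\mathbb E[W]\le\kappa w$.

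In case (ii), $\mu\le2\epsilon$, so $e\le h\le4\epsilon N/m$ on $A$. Thus $w_j\le64\kappa w/m$. Each sample discovers at most one cell, which gives (15).

In case (iii), consider a point whose mark lies in an undiscovered cell $A_j$. Its estimate has the same law whether it is informative or a decoy. Given the past, the mark and the estimate, it is therefore informative with probability $1/(1+r_j)$. The sampling decision depends on the point only through its estimate. Hence each sample increases $W$ in expectation by at most $w_j/r_j=2\kappa w/m$, and $\mathbb E[W]\le4\kappa w$.

**Step 5: The output makes little progress.** Put $\alpha_j=v_j^\top\hat\theta$, so that $\sum_j\alpha_j^2\le S^2$. By (7), moving from $0$ to $\hat\theta$ lowers (12) by at most $\tau\min\{h,g|\alpha_j|\}$. Furthermore,
$$
\min\{h,g|\alpha_j|\}\le e+\frac{\epsilon N\alpha_j^2}{8S^2}.
$$
This is immediate if one of the first two terms attains the minimum in (8). Otherwise it is the inequality of arithmetic and geometric means.

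Integrating, the discovered cells contribute at most $\tau(W+\kappa\epsilon/8)=\tau(W+2\kappa w)$ to $\ell(0)-\ell(\hat\theta)$. By (14), the other cells contribute at most $\tau S\sup_Ag/\sqrt k$ in expectation. Combining this with (15), in the ideal experiment,
$$
\mathbb E[(\ell(0)-\ell(\hat\theta))_+]\le130\tau\kappa w+o(1)\qquad(k\to\infty).
$$
The random variable on the left is bounded by $\ell(0)$, which does not depend on $k$. By Step 3 the same bound holds in the real experiment.

Since $130\tau\kappa<0.14\tau^2$, (13) gives, for large $k$,
$$
\mathbb E[\ell(\hat\theta)-\ell(\theta^*)]\ge\tau^2w/5=\tau^2\epsilon/80 .
$$
Some fixed choice of $(v_j)$ attains at least this average. This proves the first assertion with $c=\tau^2/80$. The second follows by combining it with Theorem 2. ∎

### A.5 Proofs of Corollaries 4 and 5

Let $\Psi_{m,\mu}$ be the supremum in (4) with $e_u$ replaced by
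$$
e'=\min\Big\{h,\ 2S\sqrt{\Gamma_u(h)},\ \frac{4S^2\Gamma_u(h)}{\epsilon m(1+h/\mu)}\Big\}. \tag{16}
$$
Since $n\pi(h)=\min\{n,\frac m2(1+h/\mu)\}$,
$$
\max\{\Psi_{m,\mu},\Psi_{2n,\infty}\}\le\Psi(\epsilon)\le\Psi_{m,\mu}+\Psi_{2n,\infty}. \tag{17}
$$
For each of the two profiles, and for all $m\ge1$ and $\mu\in[\lambda,\infty]$, we define a number $D$ and prove
$$
\Psi_{m,\mu}\le(16D+3\sqrt D)\,\epsilon,\qquad\text{and}\qquad \Psi_{m,\mu}\ge\epsilon/3\ \text{ if }D\ge1/2. \tag{18}
$$

**Smooth losses.** Let $b=\min\{m,\mu/\lambda\}$ and $D=S^2\lambda L_b/(m\epsilon^2)$.

For $u\ge1/b$ we have $L(u)\le L_b$, so the third term of (16) bounds the contribution of these types by $8D\epsilon$. Now consider $u<1/b$. If $b=\mu/\lambda$, the third term is at most $8S^2L(u)\mu/(\epsilon m)$, which integrates to $8D\epsilon$. If $b=m$, the second term and the Cauchy–Schwarz inequality give at most $2S\sqrt{2\lambda L_b/m}=\sqrt{8D}\,\epsilon$. This proves the upper bound in (18).

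For the lower bound, take $h=b\lambda L(u)/L_b$ for $u<1/b$ and $h=0$ otherwise. Then $\int h=\lambda$, and the set $\{h\ge b\lambda/2\}$ carries at least half of this integral. On that set, $b\le m$ and $\mu\ge b\lambda$ give
$$
e'\ge\frac{\epsilon h}\lambda\min\Big\{1,\ \sqrt{8D},\ 8D\,\frac{h/(b\lambda)}{1+h/(b\lambda)}\Big\}\ge\frac{\epsilon h}\lambda\min\Big\{1,\sqrt{8D},\frac{8D}3\Big\}.
$$
If $D\ge1/2$, it follows that $\Psi_{m,\mu}\ge\epsilon/2$.

**Lipschitz losses.** Let $b=\min\{m,\mu/\epsilon\}$ and $D=S^2G_b^2/(m\epsilon^2)$.

The third term of (16) bounds the contribution of $u\ge1/b$ by $4D\epsilon$. For all $u$ we have $e'\le2SG(u)\sqrt{b/m}$. If $b=m$, this is the second term. If $b=\mu/\epsilon$, it follows from the geometric mean of the first and third terms. Integrating over $u<1/b$ gives at most $2\sqrt D\,\epsilon$, which proves the upper bound in (18).

For the lower bound, take $h=\epsilon\,G\,G^{[b]}/G_b^2$, so that $\int h=\epsilon\le\lambda$. Where $h>0$, put $s=G/G^{[b]}$. The set $\{s<1/2\}$ carries at most $\epsilon/2$ of $\int h$. We have $(G^{[b]})^2\le bG_b^2$ and $\mu\ge b\epsilon$, so $h/\mu\le s$ and $2SG/h\ge2\sqrt D$. Hence
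$$
e'\ge h\min\Big\{1,\ 2\sqrt D,\ \frac{4Ds}{1+s}\Big\}.
$$
If $D\ge1/2$, integrating over $\{s\ge1/2\}$ gives $\Psi_{m,\mu}\ge\epsilon/3$.

**Completing the proofs.** By Jensen's inequality, $L_b$ and $G_b$ are nondecreasing in $b$. The ratio $L_b/b$ is nonincreasing by definition. So is $G_b^2/b$, because its derivative in $q=1/b$ is, almost everywhere,
$$
2G(q)\int_0^qG+\int_q^1G^2-qG(q)^2\ge0 .
$$

Let $\bar D(\epsilon)$ be the right side of (5), or of (6), divided by $\epsilon^2$. The function $\epsilon\bar D(\epsilon)$ is positive, continuous and nonincreasing. So $\bar D(\epsilon_*)=1$ for a unique $\epsilon_*$.

The value of $D$ for $(m,\mu)$ is the first summand of $\bar D$. By the monotonicity just shown, its value for $(2n,\infty)$ lies between half the second summand and the second summand.

At $\epsilon=C\epsilon_*$ we have $\bar D\le1/C$. For a large absolute constant $C$, (17) and (18) then give $\Psi(\epsilon)\le\epsilon/4$, and Theorem 2 yields $\mathcal E\le C\epsilon_*$. At $\epsilon=\epsilon_*/2$ we have $\bar D\ge2$, so one of the two values of $D$ is at least $1/2$. Then $\Psi(\epsilon)\ge\epsilon/3$, and Theorem 3 yields $\mathcal E\ge c\epsilon_*/2$. ∎

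### A.6 Proof of Proposition 6

Let $\epsilon=\frac12\min\{\delta,\mathcal E_0\}$, which we may assume is positive. For $\Lambda=0$ and $B=\infty$, Theorem 2 forces $\Psi(\epsilon)>\epsilon/4$. Apply the construction of Appendix A.4. Here $N\equiv m/2$, so $P(A_j)\le2\kappa/m$.

Replace all decoys by null points, and give each informative point the estimate $U\tau^2h\,(\phi-2)_+$, with $\phi$ evaluated as in (12). This underestimates the loss by at most $2U\tau^2h$, and hence by at most $\tau^2\epsilon\le\delta$ on average.

In the ideal experiment, give estimate zero to informative points of undiscovered cells. The real estimate differs only if $\phi>2$. By Markov's inequality and (14), the coupling bound $\eta_k$ of Step 3 still holds.

Null points have total probability at least $1/2$ and also have estimate zero. So a point with estimate zero is informative for a given undiscovered cell $j$ with probability at most $P(A_j)\le2\kappa/m$. Each sample therefore increases $W$ by at most $2\kappa w/m$ in expectation, and (15) holds. Inequality (13) and Step 5 are unchanged, and they give excess loss at least $c\epsilon$. ∎

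### A.7 Two Extensions of the Lower Bound

**Repeated scoring of a pool.** Suppose an algorithm stores all $n$ points and evaluates their estimates as often as it likes, but only at parameters in the span of gradients of sampled losses. Theorem 3 still applies. At such parameters $v_j^\top\theta=0$ for every undiscovered cell, so the real and ideal experiments coincide.

Cases (i) and (ii) of Step 4 are unchanged. In case (iii), reveal all marks and all values of $U$ at the start. An unsampled point in an undiscovered cell $j$ is still informative with conditional probability $1/(1+r_j)$, so (15) holds. Thus scores computed from a point's whole loss history along SGD do not improve the minimax rate.

**Losses with infimum zero.** The Polyak step in AWS subtracts $\inf_\theta\ell(x,y,\theta)$ from the loss. Making the same subtraction before screening would expose constant decoys, but it does not evade the lower bound when $\Gamma_u(h)>0$ for all $u$ and $h>0$.

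To see this, add one coordinate $\theta^{(0)}$. Give a decoy with loss $l>0$ a fair label $y\in\{-1,1\}$ and the loss $\frac l2\phi(y\xi\theta^{(0)}-1)$. Here $0<\xi\le1/S$ is chosen for each point, small enough to satisfy (A2) and any smoothness or Lipschitz bound. The conditional expected loss on $\Theta_0$ is still $l$, and the point reveals nothing about $(v_j)$. The proof is unchanged, and every loss now has infimum zero over $\mathbb R^d$.
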